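\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\veps}{\varepsilon}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the bounds for \\ dynamic random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I give a short proof of the closed-form bounds of \citet{lee2026} on the mean of individual-specific coefficients in a short panel with predetermined regressors. In a suitable inner product, the coefficients lie on a sphere whose diameter joins the pooled and the individual least squares coefficients. The Pythagorean theorem and the Cauchy--Schwarz inequality then give the whole theorem, including its degenerate cases, without solving any optimization problem. The same argument yields the bounds with instruments and homogeneous coefficients, and shows that they are sharp for the moments they use. I also show that Lee's duality formula for general parameters needs a further hypothesis to be sharp, and I prove it under either of two such hypotheses.
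\end{abstract}

\section{Introduction}

Predetermined regressors are well understood in linear panel models when only the intercept varies across individuals \citep{arellano1991}. Matters change once the slopes vary too, as in
\[
Y_{it}=\gamma_i+\beta_iY_{i,t-1}+\veps_{it}.
\]
\citet{chamberlain2022} showed that, with feedback from outcomes to regressors, a short panel need not determine the average slope. \citet[Theorem 1]{lee2026} showed that the average nevertheless lies in an explicit finite interval, even when the data and the coefficients are unbounded. That theorem is the subject of this paper.

Lee's proof forms a Lagrangian from two moment restrictions and optimizes three times: over the coefficients, over a vector multiplier, and over a scalar multiplier. A matrix inequality of \citet{kiefer1959} then gives the signs of the two factors in the width of the interval, and the conditions under which they vanish. \citet[Section 7.4]{bonhomme2026} explains in the two-period case why unconditional moments give finite bounds, and refers to Lee for the full analysis.\footnote{I have seen only part of that section, and I claim no priority for the observation that the quadratic moment restriction keeps the coefficients bounded in mean square.} Lee's is the only proof of the complete theorem that I know of. This paper gives a simpler one, and proceeds in three steps.

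First, I prove the theorem in full. Lee's two restrictions, which I keep, say that a certain triangle has a right angle. The two factors in the width are squared lengths, and the bounds are the Cauchy--Schwarz inequality. No multiplier, first-order condition or matrix inequality is needed, and both bounds and all degenerate cases are obtained at once. The geometry itself is classical. Placing an unknown on a sphere in order to bound a linear functional of it is the hypercircle method of \citet{prager1947}, and related ellipsoids underlie the posterior bounds of \citet{chamberlain1976} and \citet{leamer1982}. Obtaining a matrix inequality from the squared length of a regression residual is also standard \citep[see][]{tripathi1999}. My contribution is to show that Lee's theorem is an instance of this geometry.

Second, I apply the argument to models with instruments and homogeneous coefficients. For square integrable data, this recovers Propositions 2 and 3 of \citet{lee2026} without the minimax step used for the latter. It also produces coefficients that attain every point of the interval.

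Third, I consider the duality formula for general parameters \citep[Theorem 2]{lee2026}. The bounds it gives are always valid, but an example shows that they need not be sharp under the stated hypotheses. I prove a corrected statement by separation in a Euclidean space. This method belongs to the literature on moment models with latent variables \citep{ekeland2010,beresteanu2011,schennach2014,li2026}, and I claim no novelty for it. The first step does not depend on the other two.

Section \ref{sec.model} sets out the model. Section \ref{sec.mean} treats the mean, Section \ref{sec.general} treats general parameters, and Section \ref{sec.conclusion} concludes. The proofs are collected in Appendix \ref{sec.proof}.

\section{Model}
\label{sec.model}

Individual $i$ has outcomes $Y_{it}$ and regressors $R_{it}=(Z_{it}',X_{it}')'\in\mb{R}^d$, which are observed, and coefficients $B_i\in\mb{R}^d$, which are not. Write $Z_i=(Z_{i1},\dots,Z_{iT})$ and $X_i^t=(X_{i1},\dots,X_{it})$. The model is
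\begin{equation}
Y_{it}=R_{it}'B_i+\veps_{it},\qquad \E(\veps_{it}\mid B_i,Z_i,X_i^t)=0,\qquad t=1,\dots,T,
\label{eq.model}
\end{equation}
where, as usual, the second equation includes the integrability of $\veps_{it}$. The autoregression in the introduction has $Z_{it}=1$ and $X_{it}=Y_{i,t-1}$. Stacking the periods gives $Y_i=R_iB_i+\veps_i$, where $R_i$ is a $T\times d$ matrix. Throughout, I write
\[
A_i=R_i'R_i .
\]

\section{Identification of the mean}
\label{sec.mean}

This section studies $\mu_e=\E(e'B_i)$ for a fixed vector $e\in\mb{R}^d$. The first subsection presents the main theorem, and the second adds instruments and homogeneous coefficients.

\subsection{Closed-form bounds}

\begin{assumption}
\label{ass.model}
The model (\ref{eq.model}) holds.
\end{assumption}

\begin{assumption}
\label{ass.rank}
$A_i$ is almost surely nonsingular.
\end{assumption}

Define the individual and the pooled least squares coefficients
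\[
\widehat B_i=A_i^{-1}R_i'Y_i,\qquad B_0=\E(A_i)^{-1}\E(R_i'Y_i).
\]
As in \citet{lee2026}, the moments that appear in the bounds are understood to be finite. I record the part of this convention that I use.

\begin{assumption}
\label{ass.moments}
$\E(A_i)$, $\E(A_i^{-1})$ and $\E(Y_i'R_iA_i^{-1}R_i'Y_i)$ are finite.
\end{assumption}

\begin{theorem}[\citealp{lee2026}, Theorem 1]
\label{thm.mean}
Under Assumptions \ref{ass.model}--\ref{ass.moments},
\[
\mc{B}_R-\tfrac12\sqrt{\mc{E}_R\mc{D}_R}\;\le\;\mu_e\;\le\;\mc{B}_R+\tfrac12\sqrt{\mc{E}_R\mc{D}_R},
\]
where
\begin{align*}
\mc{B}_R&=\tfrac12e'\E(\widehat B_i)+\tfrac12e'B_0,\\
\mc{E}_R&=e'\E(A_i^{-1})e-e'\E(A_i)^{-1}e,\\
\mc{D}_R&=\E(Y_i'R_iA_i^{-1}R_i'Y_i)-\E(Y_i'R_i)\E(A_i)^{-1}\E(R_i'Y_i).
\end{align*}
Both $\mc{E}_R$ and $\mc{D}_R$ are nonnegative. The first vanishes if and only if $A_i^{-1}e$ is almost surely constant, and the second if and only if $\widehat B_i$ is almost surely constant.
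\end{theorem}

The model enters the proof only through Lee's two restrictions,
\begin{equation}
\E(B_i'R_i'\veps_i)=0\qquad\text{and}\qquad\E(R_i'\veps_i)=0 .
\label{eq.two}
\end{equation}
They follow from (\ref{eq.model}) by iterated expectations when the products involved are integrable, which Lee takes as given. This is automatic if $Y_i$ is square integrable, since $R_{it}'B_i$ is then a conditional mean of $Y_{it}$. To avoid adding any assumption, I verify by truncation that Assumption \ref{ass.moments} is enough.

\begin{lemma}
\label{lem.moments}
Under Assumptions \ref{ass.model}--\ref{ass.moments}, $\E(B_i'A_iB_i)$ is finite and (\ref{eq.two}) holds.
\end{lemma}

The intuition for Theorem \ref{thm.mean} is as follows. Measure a random coefficient vector $u$ by the size of its fitted values, $\|u\|^2=\E(u'A_iu)$. Since $R_i'\veps_i=A_i(\widehat B_i-B_i)$, the restrictions (\ref{eq.two}) say that the estimation error $\widehat B_i-B_i$ is orthogonal to $B_i$ and to every constant vector. The triangle with vertices $B_0$, $B_i$ and $\widehat B_i$ therefore has a right angle at $B_i$, so $B_i$ lies on the sphere that has the hypotenuse as a diameter:
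\[
\bigl\|B_i-\tfrac12(\widehat B_i+B_0)\bigr\|=\tfrac12\|\widehat B_i-B_0\|.
\]
This accounts for every term in the theorem. The midpoint $\mc{B}_R$ is the value of the functional $u\mapsto\E(e'u)$ at the center of the sphere. The radius is $\frac12\sqrt{\mc{D}_R}$. The norm of the functional in the directions orthogonal to the constants is $\sqrt{\mc{E}_R}$.

\subsection{Extension to instruments and homogeneous coefficients}

Now let $Y_i=R_iB_i+M_i\delta+\veps_i$, where $M_i$ is observed and $\delta$ is an unknown constant vector. Let $S_i$ be an observed matrix of instruments with $T$ columns, and consider the restrictions
\begin{equation}
\E(\veps_i'\veps_i)<\infty,\qquad\E\bigl((R_iB_i+M_i\delta)'\veps_i\bigr)=0,\qquad\E(S_i\veps_i)=0 .
\label{eq.refined}
\end{equation}
For square integrable data, these hold whenever $\veps_{it}$ has mean zero given $B_i$, the period $t$ regressors and column $t$ of $S_i$. Define
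\[
Q_i=R_iA_i^{-1}R_i',\qquad \widetilde M_i=M_i-Q_iM_i,\qquad G=\E(\widetilde M_i'\widetilde M_i).
\]

\begin{assumption}
\label{ass.refined}
$Y_i$, $M_i$ and $S_i$ are square integrable, and $\E(A_i^{-1})$ is finite. The matrices $G$ and $\E(S_iQ_iS_i')$ are positive definite.
\end{assumption}

The last sentence restates the rank conditions in Lee's Assumptions 5 and 6. For a square integrable random vector or matrix $u$ with $T$ rows, let $\Pi u=Q_iu+\widetilde M_iG^{-1}\E(\widetilde M_i'u)$. Set $k=\E(M_i'R_iA_i^{-1})e$ and
\begin{align*}
h_i&=R_iA_i^{-1}e-\widetilde M_iG^{-1}k, & V&=\E(S_i\,\Pi S_i'),\\
a&=\E(S_ih_i), & y&=\E\bigl(S_i(2Y_i-\Pi Y_i)\bigr).
\end{align*}

\begin{proposition}
\label{prop.refined}
Under (\ref{eq.refined}) and Assumptions \ref{ass.rank} and \ref{ass.refined}, $V$ is positive definite and $|\mu_e-\mc{B}_M|\le\frac12\sqrt{\mc{E}_M\mc{D}_M}$, where
\begin{align*}
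\mc{B}_M&=\tfrac12\E(h_i'Y_i)+\tfrac12a'V^{-1}y,\\
\mc{E}_M&=\E(h_i'h_i)-a'V^{-1}a\ge0,\\
\mc{D}_M&=\E(Y_i'\Pi Y_i)-y'V^{-1}y\ge0.
\end{align*}
If the support of the coefficients is unrestricted, every point of this interval is the value of $\mu_e$ for some $(B_i,\delta)$ that satisfies (\ref{eq.refined}) with the same distribution of the data.
\end{proposition}

With block diagonal $S_i$, these are the bounds of Lee's Proposition 3, as I check at the end of the proof. Deleting the terms that involve $M_i$ gives those of his Proposition 2. Deleting them and taking $S_i=R_i'$ gives the interval of Theorem \ref{thm.mean}. Sharpness here is relative to (\ref{eq.refined}); the conditional restriction in (\ref{eq.model}) can give a smaller set.

\section{Identification of general parameters}
\label{sec.general}

This section considers $\theta=\E(m(W_i,B_i))$, where $W_i$ collects the data, under a vector $\phi$ of $K$ moment functions. The following are the maintained assumptions of \citet[Theorem 2]{lee2026}.

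\begin{assumption}
\label{ass.general}
$(W_i,B_i)$ takes values in a compact subset $\mc{W}\times\mc{B}$ of a Euclidean space, $m$ and $\phi$ are bounded Borel functions on that set, and $\E(\phi(W_i,B_i))=0$.
\end{assumption}

Let $\mc{P}$ be the set of probability measures on $\mc{W}\times\mc{B}$ whose first marginal is the distribution of $W_i$. The identified set is $I=\{\int m\,dP: P\in\mc{P},\ \int\phi\,dP=0\}$, and the dual bounds are
\begin{align*}
L&=\sup_{\lambda\in\mb{R}^K}\E\Bigl[\inf_{b\in\mc{B}}\{m(W_i,b)+\lambda'\phi(W_i,b)\}\Bigr],\\
U&=\inf_{\lambda\in\mb{R}^K}\E\Bigl[\sup_{b\in\mc{B}}\{m(W_i,b)+\lambda'\phi(W_i,b)\}\Bigr].
\end{align*}
Lee states that $I=[L,U]$ whenever these problems have finite solutions. The equality can fail even when every supremum and infimum above is attained.

\begin{example}[A duality gap]
\label{ex.gap}
Let $W_i$ be constant, $\mc{B}=[-1,1]$, $\phi(b)=(b,\max\{b,0\}^2)'$ and $m(b)=\mathbf{1}(b=0)$. The second moment restriction forces $B_i\le0$, and the first then forces $B_i=0$. Thus $I=\{1\}$.

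The continuous function $q=\lambda'\phi$ vanishes at $0$. It is also nonpositive at some $b\ne0$: take $b=-1$ if $\lambda_1\ge0$, and a small $b>0$ otherwise. Hence $q$ has a nonzero minimizer, and this point also minimizes $m+q$. The minimum is at most $0$, with equality at $\lambda=0$. The upper semicontinuous function $m+q$ attains a maximum of at least $1$, again with equality at $\lambda=0$. Thus $[L,U]=[0,1]$.
\end{example}

\begin{theorem}
\label{thm.general}
Let Assumption \ref{ass.general} hold.
\begin{itemize}
\item[(i)] $\theta\in[L,U]$ if and only if $\int\phi\,dP_n\to0$ and $\int m\,dP_n\to\theta$ for some sequence $P_n\in\mc{P}$. In particular, $I\subseteq[L,U]$.
\item[(ii)] If $m$ and $\phi$ are continuous, then $I=[L,U]$.
\item[(iii)] If $0$ is in the relative interior of $\{\int\phi\,dP:P\in\mc{P}\}$, then $[L,U]$ is the closure of $I$.
\end{itemize}
\end{theorem}

Part (i) is a bounded case of the moment closure characterization in \citet[Theorem 2]{li2026}. Part (ii) covers means and second moments under polynomial restrictions, and part (iii) allows indicator functions. None of the parts requires the dual problems to have solutions.

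\section{Conclusion}
\label{sec.conclusion}

Lee's two moment restrictions place the random coefficients on a sphere that is determined by the data, and his bounds follow from the Cauchy--Schwarz inequality. Instruments intersect the sphere with further hyperplanes, and homogeneous coefficients enlarge the space that contains it. In neither case does the mean require a duality argument.

\appendix

\section{Appendix: Proofs}
\label{sec.proof}

I drop the index $i$ and identify random vectors that agree almost surely.

\bigskip\noindent\textbf{Proof of Theorem \ref{thm.mean}}.
Use the inner product $\ip{u}{v}=\E(u'Av)$ on the random vectors with $\E(u'Au)<\infty$. By Assumption \ref{ass.moments}, these include the constants, $\widehat B$, and $g=A^{-1}e$. Note that $\ip{g}{u}=\E(e'u)$.

The orthogonal projection of $u$ onto the constants is $\E(A)^{-1}\E(Au)$. It equals $B_0$ for $u=\widehat B$, and $g_0=\E(A)^{-1}e$ for $u=g$. By the Pythagorean theorem,
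\[
\mc{E}_R=\|g\|^2-\|g_0\|^2=\|g-g_0\|^2,\qquad
\mc{D}_R=\|\widehat B\|^2-\|B_0\|^2=\|\widehat B-B_0\|^2 .
\]
These are the squared distances of $g$ and $\widehat B$ from the constants, which proves the claims about their signs and their vanishing.

Since $R'\veps=A(\widehat B-B)$, Lemma \ref{lem.moments} says that $B$ has finite norm and that $B-\widehat B$ is orthogonal to $B$ and to the constants. It is therefore orthogonal to $B-B_0$. The sum and the difference of two orthogonal vectors have the same norm, so
\[
v=(B-B_0)+(B-\widehat B)\qquad\text{satisfies}\qquad\|v\|=\|\widehat B-B_0\|.
\]
Moreover, $v=2(B-\widehat B)+(\widehat B-B_0)$ is orthogonal to the constants, because both terms are. By the Cauchy--Schwarz inequality,
\[
2|\mu_e-\mc{B}_R|=|\ip{g}{v}|=|\ip{g-g_0}{v}|\le\sqrt{\mc{E}_R\mc{D}_R}.\qquad\square
\]

\bigskip\noindent\textbf{Proof of Lemma \ref{lem.moments}}.
Let $\xi=\sum_{t=s}^Tw_t\veps_t$, where each $w_t$ is a measurable real function of $(B,Z,X^t)$. I claim that if $\E(\xi^+)<\infty$, then $\xi$ is integrable with mean zero. Use backward induction on $s$, starting from the empty sum. With $J_n=\mathbf{1}(|w_s|\le n)$, the term $J_nw_s\veps_s$ is integrable with mean zero by (\ref{eq.model}). The remainder $\sum_{t>s}(J_nw_t)\veps_t$ is at most $\xi^++n|\veps_s|$, so it has mean zero by the induction hypothesis. Thus $\E(J_n\xi^-)=\E(J_n\xi^+)$, and monotone convergence proves the claim.

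Taking $s=1$ and $w_t=R_t'B$ gives $\xi=B'R'\veps=B'A(\widehat B-B)$, so that
\[
4\xi=\widehat B'A\widehat B-(2B-\widehat B)'A(2B-\widehat B)\le\widehat B'A\widehat B.
\]
The right side is integrable, so the claim gives $\E(\xi)=0$. The same identity now shows that $2B-\widehat B$, and hence $B$, has finite norm. Finally, for a constant vector $c$, the variable $c'R'\veps=c'A(\widehat B-B)$ is integrable by the Cauchy--Schwarz inequality. It has mean zero by the claim with $w_t=R_t'c$. $~\square$

\bigskip\noindent\textbf{Proof of Proposition \ref{prop.refined}}.
Enlarge the probability space so that it carries a fair random sign $\sigma$ independent of the data. In this proof, the inner product is $\ip{u}{v}=\E(u'v)$ on square integrable $T$-vectors. Let $\mc{K}$ consist of those of the form $Rb+Mc$, with $b$ random and $c$ constant. It is the orthogonal sum of the vectors of the form $Rb$ and those of the form $\widetilde Mc$, so $\Pi$ is the orthogonal projection onto $\mc{K}$. We have $h\in\mc{K}$ and
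\[
\ip{h}{Rb+Mc}=\E(e'b)+k'c-k'c=\E(e'b).
\]
Let $F=\Pi S'$. Then $\E(F'u)=\E(Su)$ for $u\in\mc{K}$, and $V=\E(F'F)\ge\E(SQS')$ is positive definite. The vector $h_0=h-FV^{-1}a$ is orthogonal to the columns of $F$, and $\|h_0\|^2=\mc{E}_M$.

For any $f=Rb+Mc\in\mc{K}$, put $v=2f-\Pi Y$ and $r=v-FV^{-1}y$. The map $f\mapsto r$ is a bijection of $\mc{K}$. Expanding gives
\[
\|v\|^2=\|\Pi Y\|^2-4\ip{f}{Y-f},\qquad \E(F'r)=-2\E(S(Y-f)).
\]
When $\E(F'r)=0$, we also have $\|v\|^2=\|r\|^2+y'V^{-1}y$. Hence $(b,c)$ satisfies (\ref{eq.refined}) if and only if
\begin{equation}
\E(F'r)=0\qquad\text{and}\qquad\|r\|^2=\mc{D}_M .
\label{eq.sphere}
\end{equation}
In that case,
\[
2(\E(e'b)-\mc{B}_M)=\ip{h}{r}=\ip{h_0}{r}.
\]
Taking $(b,c)=(B,\delta)$ gives $\mc{D}_M\ge0$, and the Cauchy--Schwarz inequality gives the bounds.

For sharpness, fix a unit vector $z\in\mb{R}^d$ and let $n=\sigma RA^{-1/2}z$. Then $n\in\mc{K}$, $\|n\|=1$, and $n$ is orthogonal to every square integrable function of the data. For each real $\tau$ with $\tau^2\mc{E}_M\le\mc{D}_M$, the vector
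\[
r=\tau h_0+\sqrt{\mc{D}_M-\tau^2\mc{E}_M}\;n
\]
satisfies (\ref{eq.sphere}). The values $\ip{h_0}{r}=\tau\mc{E}_M$ fill the interval $[-\sqrt{\mc{E}_M\mc{D}_M},\sqrt{\mc{E}_M\mc{D}_M}]$.

To compare with Lee's expressions, let $\Gamma=\E(S\widetilde M)$ and $\eta=\E(\widetilde M'Y)$. The definitions give
\begin{align*}
V&=\E(SQS')+\Gamma G^{-1}\Gamma', & \E(h'Y)&=e'\E(\widehat B)-k'G^{-1}\eta,\\
a&=\E(SRA^{-1})e-\Gamma G^{-1}k, & \E(h'h)&=e'\E(A^{-1})e+k'G^{-1}k,\\
y&=\E(2SY-SQY)-\Gamma G^{-1}\eta, & \E(Y'\Pi Y)&=\E(Y'QY)+\eta'G^{-1}\eta.
\end{align*}
In his notation, $G=M_0-\mc{V}_M$, $\Gamma=C-\mc{C}$, $\eta=Y_M-\mc{Y}_M$ and $k=\mc{P}_Me$, and the formulas agree term by term. $~\square$

\bigskip\noindent\textbf{Proof of Theorem \ref{thm.general}}.
I use the following selection theorem \citep[Propositions 7.47 and 7.50]{bertsekas1978}. For a bounded Borel function $f$ on $\mc{W}\times\mc{B}$, the function $f_*(w)=\inf_bf(w,b)$ is universally measurable, and for each $\kappa>0$ some universally measurable $b(\cdot)$ satisfies $f(w,b(w))\le f_*(w)+\kappa$ for all $w$. Since the distribution of $(W,b(W))$ belongs to $\mc{P}$,
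\begin{equation}
\inf_{P\in\mc{P}}\int f\,dP=\E\bigl[\inf_bf(W,b)\bigr].
\label{eq.interchange}
\end{equation}

(i) The set $\mc{C}=\{(\int\phi\,dP,\int m\,dP):P\in\mc{P}\}\subset\mb{R}^{K+1}$ is convex, and $I=\{\theta:(0,\theta)\in\mc{C}\}$. By the separating hyperplane theorem and (\ref{eq.interchange}), $(0,\theta)$ lies in the closure of $\mc{C}$ if and only if
\[
s\theta\ge\E\bigl[\inf_b\{s\,m(W,b)+\lambda'\phi(W,b)\}\bigr]\qquad\text{for all }(\lambda,s)\in\mb{R}^{K+1}.
\]
By scaling, it suffices to take $s\in\{0,1,-1\}$. The inequalities for $s=0$ hold because $\E(\phi(W,B))=0$. Those for $s=1$ say that $\theta\ge L$, and those for $s=-1$ say that $\theta\le U$.

(ii) The set $\mc{P}$ is weakly compact because $\mc{W}\times\mc{B}$ is compact. When $m$ and $\phi$ are continuous, $\mc{C}$ is a continuous image of $\mc{P}$ and hence closed. Now apply (i).

(iii) A linear map sends the relative interior of a convex set onto the relative interior of its image \citep[Theorem 6.6]{rockafellar1970}. Thus some $(0,\theta_0)$ is in the relative interior of $\mc{C}$. The segment from such a point to any point of the closure lies in $\mc{C}$, except possibly for its far end \citep[Theorem 6.1]{rockafellar1970}. By (i), every $\theta\in[L,U]$ is therefore a limit of points of $I$. $~\square$

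\end{document}
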